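# Gadgets, Maxima, and Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Trevisan, Sorkin, Sudan and Williamson proved that if a Boolean constraint has a gadget reducing it to a hereditary family of bounded arity, then it has an optimal one of bounded size, which a single linear program finds. We give a short, self-contained proof with the same bounds. We keep their idea of identifying variables that take the same values. The simplification is to view a gadget for $f$ as a function $G$ for which $G-f$ has enough global maximizers. One argument then gives both the size bound and the linear program, for ordinary and strict gadgets, with or without complementation. We also show that, for non-constant $f$, the size bound can be met without changing the performance of the gadget, even in the strict case.

## 1 Introduction

A "gadget" simulates one constraint by a weighted sum of constraints of another kind, with the help of auxiliary variables. For example, the following sum of 2SAT clauses, taken from [7, Lemma 6.8], simulates $f=x_1\wedge x_2\wedge x_3$:

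$$G(x,y)=y+(\neg y\vee x_1)+(\neg y\vee x_2)+(\neg y\vee x_3).$$

With the best choice of $y$, its value is 4 if $f(x)=1$ and 3 otherwise. It will be more useful to say this as follows: the maximum of $G-f$ is 3, and every $x$ extends to a point where that maximum is attained.

Bellare, Goldreich and Sudan [1] formalized gadgets and attached to each a cost $\alpha$, which we call its performance. In the example, $\alpha=4$. Smaller values give stronger reductions, and one might expect that $\alpha$ could keep decreasing as auxiliary variables are added. The main theorem of Trevisan, Sorkin, Sudan and Williamson [7, Theorem 3.12] rules this out when the target family is "hereditary", that is, closed under identification of variables. For such families of bounded arity, it also produces an optimal gadget from one linear program (LP).

The proof in [7] describes partial gadgets by four conditions and defines two kinds of canonical witness matrix. It shows that the conditions survive a substitution of variables and the deletion of constant constraints, and then adapts the substitution to complementation. Finally, it translates the conditions into an LP with two families of inequalities, two families of equations, and a variable for $\alpha$.

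Two observations shorten this route. First, the four conditions amount to a single statement about the maximizers of $G-f$, in which $\alpha$ does not appear. Maximizers are unaffected by subtracting a constant, or by restricting to a set that contains them, so there is almost nothing to check after a substitution. Second, a function is maximized at every point of a nonempty finite set exactly when it nowhere exceeds its average over that set. The LP therefore needs just one family of inequalities, with no equations and no variable $\alpha$. The size bound follows from the correctness of this LP and needs no lemma of its own.

**Earlier work.** Our proof simplifies the argument of [7]; it does not rest on a different reason for finiteness. The substitution is due to those authors, and our set $S$ and map $e$ correspond to their selected assignments and canonical witness. Their errata [8] contain a self-contained proof of the step that merges two variables. Williams [9] surveys the method, and Håstad et al. [3] and Martinsson [6] develop it for two-variable linear equations. Taking one variable for each possible column of values is also the idea behind the indicator problem of Jeavons, Cohen and Gyssens [4, 5] and its valued analogue [2]. We assume none of these results. The only outside fact we use is that a feasible, bounded LP attains its optimum.

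**Organization of this paper.** Section 2 fixes terminology. Section 3 contains the whole proof of the theorem in the form established in [7], where the small gadget has performance *at most* $\alpha$. Section 4 is a supplement showing that "at most" can be replaced by "exactly". For strict gadgets, the argument of [7] does not give this.

## 2 Definitions

The following notions are those of [1, 7], written in terms of functions.

**Definition 2.1** A **constraint family** $\mathcal F$ is a set of Boolean functions. A **constraint** is a member of $\mathcal F$ applied to distinct variables. An **$\mathcal F$-sum** is a finite linear combination of constraints with non-negative real weights.

**Definition 2.2** The family $\mathcal F$ is **hereditary** if identifying two arguments of a member always gives a constant or, up to the order of the arguments, a member. It is **complementation-closed** if, in addition, negating an argument of a member always gives a member. A **literal** is a variable or, only when $\mathcal F$ is complementation-closed, a negated variable.

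**Definition 2.3** Let $f:\{0,1\}^k\to\{0,1\}$. An **$\alpha$-gadget** reducing $f$ to $\mathcal F$ is an $\mathcal F$-sum $G(x,y)$, in $k$ **primary** variables $x$ and finitely many **auxiliary** variables $y$, such that

$$\max_b G(a,b)=\alpha\ \text{ if } f(a)=1,\qquad \max_b G(a,b)\le\alpha-1\ \text{ if } f(a)=0.$$

It is **strict** if the last inequality is always an equality. We call $\alpha$ its **performance**.

If $f$ is constant, the empty sum is an optimal gadget and is strict, with performance $0$ for $f\equiv1$ and $1$ for $f\equiv 0$. From now on $f$ is non-constant, so every gadget has $\alpha\ge1$.

To treat both kinds of gadget together, we fix one kind and put

$$S=f^{-1}(1)\ \text{ for ordinary gadgets},\qquad S=\{0,1\}^k\ \text{ for strict gadgets}.$$

The word "gadget" will refer to the chosen kind. We write $G-f$ for the function $G(x,y)-f(x)$.

## 3 The Basic Argument

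We first restate the definitions in the form in which we use them.

**Proposition 3.1** An $\mathcal F$-sum $G$ is a gadget if and only if every $a\in S$ extends to a global maximizer $(a,b)$ of $G-f$. Its performance is then $1+\max(G-f)$.

**Proof:** Definition 2.3 says that $G-f\le\alpha-1$ everywhere, with equality at some extension of each $a\in S$. As $S$ is nonempty, $\alpha-1$ must be the maximum. □

**Proposition 3.2** Let $\mathcal F$ be hereditary. Substituting literals for the variables of a constraint gives a constraint, $0$, or $1$. Hence substituting literals in an $\mathcal F$-sum gives an $\mathcal F$-sum plus a constant $c\ge0$.

**Proof:** Absorb any negations into the constraint's function, then identify repeated arguments one pair at a time. By Definition 2.2 the function stays in $\mathcal F$ or becomes constant. □

**Theorem 3.3 [Main]** Let $f$ be a non-constant Boolean function of arity $k$ with $s$ satisfying assignments. Let $k'$ be the number of distinct functions among the coordinates $x_1,\dots,x_k$ restricted to $f^{-1}(1)$, and let $k''$ be their number up to complementation. Let $\mathcal F$ be a hereditary family of functions of arity at most $l$. Define $v$ by the following table.

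| | $\mathcal F$ complementation-closed | otherwise |
|---|---|---|
| ordinary gadgets | $2^{s-1}-k''$ | $2^{s}-k'$ |
| strict gadgets | $2^{2^k-1}-k$ | $2^{2^k}-k$ |

If there is an $\alpha$-gadget reducing $f$ to $\mathcal F$, then there is one of the same kind with performance at most $\alpha$ and at most $v$ auxiliary variables. Such a gadget, with the least performance among all gadgets of that kind, is obtained by solving an LP with at most $|\mathcal F|(v+k)^l$ non-negative variables and $2^{v+k}$ constraints.

**Remark:** In the strict case, Theorem 3.12 of [7] subtracts $k''$ and $k'$ where we, like its Corollary 3.9, subtract $k$. Since $k''\le k'\le k$, our bounds imply the ones stated there.

**Proof:** There are $2^{|S|}$ functions $S\to\{0,1\}$, forming $2^{|S|-1}$ complementary pairs. We can therefore add $v$ functions $h_1,\dots,h_v$ to the coordinates $x_1,\dots,x_k$ so that every function on $S$ is listed (up to complementation, if $\mathcal F$ is complementation-closed). Regard $e(a)=(a,h_1(a),\dots,h_v(a))$ as an assignment to $k+v$ variables $(x,y)$. Then

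$$\text{every function } S\to\{0,1\} \text{ has the form } a\mapsto \ell(e(a)) \text{ for some literal } \ell. \tag{1}$$

Take an unknown weight $w_C\ge0$ for each constraint $C$ on the variables $(x,y)$. There are at most $|\mathcal F|(v+k)^l$ of these. Put

$$H=\sum_C w_C\,C,\qquad \mu(H)=\frac1{|S|}\sum_{a\in S}(H-f)(e(a)).$$

The linear program is

$$\text{minimize } \mu(H)\quad\text{subject to}\quad (H-f)(z)\le\mu(H)\ \text{ for all } z\in\{0,1\}^{k+v}. \tag{LP}$$

*Every feasible $H$ is a gadget of performance $1+\mu(H)$.* The numbers $(H-f)(e(a))$ do not exceed their average, so they all equal it. Thus every $e(a)$ maximizes $H-f$, and Proposition 3.1 applies.

*Every $\alpha$-gadget $G$, of any size, gives a feasible $H$ with $1+\mu(H)\le\alpha$.* For each $a\in S$ choose a maximizer $(a,b(a))$ of $G-f$. Applying (1) to each coordinate of $b$ gives a tuple $L$ of literals with $L(e(a))=b(a)$ for all $a\in S$. By Proposition 3.2,

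$$G(x,L(x,y))=H(x,y)+c \tag{2}$$

for an $\mathcal F$-sum $H$ and a constant $c\ge0$. Hence $H-f\le\alpha-1-c$ everywhere, with equality at every $e(a)$. So $\mu(H)=\alpha-1-c$, and $H$ is feasible.

If any gadget exists, (LP) is therefore feasible. Since $\mu\ge-1$, it has an optimal solution. By the two claims, this solution is a gadget on $v$ auxiliary variables, and no gadget has smaller performance. □

## 4 Preserving the Performance

Theorem 3.12 of [7] can also be read as asking for a small gadget with the *same* $\alpha$. Both the proof there and the one above discard the constant $c$ in (2), and so may lower the performance. This is harmless when searching for optimal gadgets, but the stronger reading is true as well.

**Proposition 4.1** Under the hypotheses of Theorem 3.3, if there is an $\alpha$-gadget reducing $f$ to $\mathcal F$, then there is one of the same kind with performance exactly $\alpha$ and at most $v$ auxiliary variables.

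**Proof:** An ordinary gadget of performance $\alpha'$, where $1\le\alpha'\le\alpha$, becomes an $\alpha$-gadget when multiplied by $\alpha/\alpha'$, because $(\alpha'-1)\alpha/\alpha'\le\alpha-1$. This rescaling is noted in [7].

Now let $G$ be a strict $\alpha$-gadget, so that $H$ in (2) is a strict $(\alpha-c)$-gadget. It suffices to find a constraint $C$ on $(x,y)$ such that every $a$ extends to a maximizer of $H-f$ satisfying $C$. Then $H+cC$ is a strict $\alpha$-gadget by Proposition 3.1. Write $\bar u$ for the bitwise complement of $u$.

*Case 1: there are $g\in\mathcal F$ and $u=(u_1,\dots,u_r)$ with $g(u)=1$ and $g(\bar u)=0$.* By (1), there are literals $\ell_0,\ell_1$ with $\ell_i(e(a))=i$ for all $a$. The function $C=g(\ell_{u_1},\dots,\ell_{u_r})$ equals $1$ at every $e(a)$ and $0$ at every $\overline{e(a)}$. It is non-constant, so it is a constraint by Proposition 3.2, as required.

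*Case 2: $g(\bar u)=g(u)$ for all $g\in\mathcal F$ and all $u$.* Then $G$ has the same symmetry, and so does $f(a)=\max_bG(a,b)-\alpha+1$. Since $f$ is non-constant, $k\ge2$. The symmetry lets us choose the maximizers in the proof of Theorem 3.3 so that $b(\bar a)=\overline{b(a)}$. Every primary variable, and every variable occurring in $L$, then takes opposite values at $e(a)$ and $e(\bar a)$, for all $a$.

Consider the four functions

$$0,\qquad a_1\wedge a_2,\qquad a_1\vee a_2,\qquad a_1\oplus a_2.$$

No two are equal or complementary, and each takes the same value at $a$ and $\bar a$ when $a_1\ne a_2$. So the literals representing them in (1) belong to four distinct auxiliary variables on which $H$ does not depend. Call these $y_{00},y_{01},y_{10},y_{11}$.

Since $f$ is non-constant, so is some $g\in\mathcal F$. Choose $u,u'$ with $g(u)=1$ and $g(u')=0$, and let $C=g(y_{u_1u'_1},\dots,y_{u_ru'_r})$. Setting each $y_{ij}=i$ gives $C=1$, while setting each $y_{ij}=j$ gives $C=0$. Thus $C$ is a constraint by Proposition 3.2. Starting from any $e(a)$, it can be satisfied without changing $a$ or the value of $H$. □
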